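\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\BigO}{\mathrm{O}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Tight bounds on the data volume of Randomised Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomised Contraction, the in-database connected components algorithm of
B\"ogeholz, Brand and Todor, rewrites its edge table in every round. On a graph
with $n$ non-isolated vertices, $m$ edges and average degree $d$, the known
analysis bounds the expected total size of these tables by $\BigO(m\log n)$. We
prove that it is $\BigO(m+m\log\log_{d+1}n)$ on every such graph, even with the
affine hash functions of the SQL implementation. For fixed $t$ and $\epsilon>0$,
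with probability at least $1-\epsilon$ only
$n^{1+1/(2^{t+1}-1)}\log^{\BigO(1)}n$ edges survive $t$ rounds. These exponents,
and for $d\ge3$ the order of the total, are worst-case optimal among all
algorithms that in each round map every vertex to itself or to a neighbour.
Under full randomisation and for $d\ge\log\log n$, the worst-case expected total
is optimal in this class up to an additive $\BigO(m)$.
\end{abstract}

\section{Introduction}

Labelling the connected components of a graph is a routine step in large-scale
data analysis. When the graph is held in a parallel database or on a MapReduce
cluster, a successful way of doing it is by contraction: merge nearby vertices,
rewrite the edge list, and repeat until no edges are left.

The Randomised Contraction algorithm of B\"ogeholz, Brand and Todor~\cite{BBT}
is a particularly simple example. In each round it ranks the vertices at random
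and replaces every vertex by the lowest-ranked member of its closed
neighbourhood. This removes at least a quarter of the vertices in expectation,
so the expected number of rounds is logarithmic.

However, the cost of a round is determined by the edges, and an edge disappears
only when it becomes a loop or a duplicate. The analysis in~\cite{BBT} does not
say how often this happens. For $n$ vertices and $m$ edges it bounds the
\emph{volume}, the total number of edges over all rounds, by
$\BigO(m\log n)$. The measurements there are much better: whole runs write
roughly five to twelve times the size of the input. {\L}\k{a}cki, Mirrokni and
W{\l}odarczyk~\cite{LMW} point out the same gap for their contraction
algorithms, whose communication appears linear in experiments but is only known
to be $\BigO(m\log n)$.

This paper determines the worst-case volume of the unmodified algorithm. We
assume that there are no isolated vertices, write $d=2m/n$ for the average
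degree, take logarithms to base~2 unless indicated, and put
\[
\ell=\log\log_{d+1}n,\qquad\text{so that } 0\le\ell\le\log\log n .
\]

\begin{LaTeXdescription}
\item[Total volume.] On every graph the expected volume is $\BigO(m(1+\ell))$
(Theorem~\ref{T:volume}). The overhead thus falls from $\log n$ to $\log\log n$,
and to a constant when $m\ge n^{1+\Omega(1)}$. The affine hash functions used in
the SQL code of~\cite{BBT} are random enough for this.

\item[Edges per round.] However dense the input, one, two and three rounds leave
at most $n^{4/3}$, $n^{8/7}$ and $n^{16/15}$ edges, and so on for each fixed
number of rounds, up to polylogarithmic factors and with any fixed probability
below~1 (Theorem~\ref{T:rounds}). After $\BigO(\log\log n)$ rounds the expected
number of edges is $\BigO(n)$, and from then on it obeys a geometrically
decreasing bound.

\item[Optimality.] There are graphs on which every way of mapping vertices into
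their closed neighbourhoods, even with full knowledge of the graph, has volume
at least $(m-n)\ell-6m$. The exponents above cannot be lowered in this class
either (Theorem~\ref{T:lower}). With fully random ranks the expected volume is
at most $m\ell+\BigO(m)$ (Theorem~\ref{T:sharp}), which is within $\BigO(m)$ of
the lower bound when $d\ge\log\log n$.
\end{LaTeXdescription}

We also improve the volume bounds for both algorithms of~\cite{LMW}, to
$\BigO(m(1+\ell))$ for TreeContraction and to $\BigO(m\sqrt{\log n})$ for
LocalContraction, in expectation.

After reviewing earlier work in Section~\ref{S:related}, we fix the setting in
Section~\ref{S:problem}. Section~\ref{S:simple} shows how far direct arguments
go. Section~\ref{S:new} introduces a potential function and proves the main
inequality, from which Section~\ref{S:performance} derives the upper bounds.
Lower bounds are in Section~\ref{S:lower}, followed by brief conclusions. The
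Appendix obtains the sharp leading term under full randomisation.

\section{Related work}\label{S:related}

Parallel connectivity algorithms with linear total work have long been known.
They include those of Gazit~\cite{Gazit}, Halperin and Zwick~\cite{HZ}, Shun et
al.~\cite{SDB} and Farhadi et al.~\cite{FLS}. These sample edges or grow clusters
of unbounded radius, and so fall outside the class covered by our lower bound.
We do not improve on their work bounds. Our subject is the simple contraction
algorithms of~\cite{BBT,LMW}, which have been run on billions to trillions of
edges and for which we know of no earlier general volume bound below
$\BigO(m\log n)$.

That contraction can square degrees, and so make doubly exponential progress, is
an established idea. Andoni et al.~\cite{Andoni} and Behnezhad et
al.~\cite{Behnezhad} bring about such progress by adding edges. Assadi et
al.~\cite{ASW} prove it for random graphs, as does~\cite{LMW} for a modified
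LocalContraction.

Closest to our bounds are the contraction-based spanner constructions of Ahn et
al.~\cite{AGM}, Biswas et al.~\cite{Biswas} and Filtser et al.~\cite{FKN}. They
keep about $n^{1+1/k}$ edges of an arbitrary graph using about $\log k$ rounds,
and the relation $k=2^{t+1}-1$ for $t$ contraction rounds is already implicit
in~\cite[Thm.~3]{FKN}. These algorithms are designed for a given $k$. Each round
has its own sampling rate or degree threshold, and clusters that fall behind
this schedule are taken out of the process. Randomised Contraction has no
schedule, does not look at degrees and takes out only isolated vertices. We show
that it nevertheless attains the same exponent for every $t$.

Finally, affine hash functions are not min-wise independent, as Broder et
al.~\cite{Broder} showed: they favour some members of a set as its minimum. An
analysis of the implemented algorithm therefore cannot assume that a vertex
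picks its representative uniformly.

\section{Problem description}\label{S:problem}

Graphs are simple and undirected and have no isolated vertices. The input has
$n\ge2$ vertices and at most $m=dn/2$ edges, where $1\le d\le n-1$, and
$\ell=\log\log_{d+1}n$. We write $N[v]$ for the closed neighbourhood of $v$ and
$\delta(v)=|N[v]|\ge2$ for its size.

A \emph{contraction step} on $G=\langle V,E\rangle$ is given by a map
$r\colon V\to V$. The resulting graph $G'$ has an edge $\{r(u),r(v)\}$ whenever
$\{u,v\}\in E$ and $r(u)\ne r(v)$. Duplicates are merged and isolated vertices
are dropped. The step has \emph{radius} $\rho$ if each $r(v)$ is within distance
$\rho$ of $v$. For every map $r$ and every vertex $w$ of $G'$,
\begin{equation}\label{E:load}
\delta_{G'}(w)\le Y(w):=\sum_{u\colon r(u)=w}\delta(u).
\end{equation}

A sequence of steps yields graphs $G_0,G_1,\dots$, with $G_0$ the input. Let
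$G_t$ have $n_t$ vertices and $m_t$ edges. Both numbers are non-increasing in
$t$ and are zero after termination. The volume is
\[
W=\sum_{t\ge0}m_t .
\]

In each round Randomised Contraction draws fresh \emph{ranks}
$h\colon V\to(0,1]$ and lets $r(v)$ be the vertex of least rank in $N[v]$. We
write $H(v)=\min_{w\in N[v]}h(w)$. We treat two of the ways of drawing ranks
given in~\cite{BBT}.

In the \textbf{random reals method} the ranks are independent and uniform. In
the \textbf{finite fields method} the vertex IDs lie in a field whose $q$
elements are listed in a fixed order. Elements $A\ne0$ and $B$ are drawn
independently and uniformly, and $h(v)=i/q$ if $Av+B$ is the $i$-th element. The
SQL code also renames representatives by their hash values. This does not matter
here, as our bounds hold for any distinct IDs.

The SQL variant used in the experiments of~\cite{BBT} writes $\Theta(W)$ rows in
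all, since $n_t\le2m_t$. (The slower variant described there also rewrites an
$n$-row table in each round.)

Outside the Appendix, our analysis of Randomised Contraction uses only the
following properties of the ranks.

\begin{lemma}\label{L:ranks}
For either method, every vertex $v$ and every $x>0$,
\begin{enumerate}
\item[(a)] $\Pr(h(v)\le x)\le x$,
\item[(b)] $\Pr(H(v)>x)\le 1/(\delta(v)x)$,
\item[(c)] $\E|r(V)|\le\frac34|V|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) is immediate, and (c) is Theorem~1 of~\cite{BBT}. In (b), let
$k=\delta(v)$ and assume $x<1$. For random reals the probability is
$(1-x)^k\le1/(1+kx)$.

For finite fields let $p=\lfloor xq\rfloor/q$, and note that $k\le q$. If $p=0$,
then $kx<1$ and the claim is trivial. Otherwise let $X$ count the vertices of
$N[v]$ with rank at most $x$. The ranks of two distinct vertices are uniform
over pairs of distinct values. Hence $\E X=kp$ and $\Var X\le kp(1-p)$, and
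Cantelli's inequality gives
\[
\Pr(X=0)\le\frac{\Var X}{\Var X+(\E X)^2}\le\frac{1-p}{1-p+kp}.
\]
This is at most $1/(kx)$, because $kx\le kp+1$.
\end{IEEEproof}

Conditioning on one round at a time, (c) gives
\begin{equation}\label{E:vertices}
\E n_t\le(3/4)^t n .
\end{equation}

\section{Simple solution attempts}\label{S:simple}

One might first try to deduce a bound on the edges from~\eqref{E:vertices}. But
$m_t\le n_t^2$ says nothing until $n_t<\sqrt m$, and for sparse inputs
\eqref{E:vertices} promises this only after $\Theta(\log n)$ rounds.

A better idea is that vertices of high degree choose representatives of low
rank, and there are few of those. This already beats $m\log n$. It also applies
to LocalContraction~\cite{LMW}, in which each vertex takes the least rank within
distance two.

\begin{proposition}\label{P:local}
Suppose that in each round every vertex $v$ is mapped to the vertex of least
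rank in a set that contains $N[v]$ and depends only on the current graph. If the
ranks are fresh random reals, then $\E W=\BigO(m\sqrt{\log n})$.
\end{proposition}

\begin{IEEEproof}
In expectation, half the vertices have rank at most $1/2$ and at most a quarter
choose a representative of larger rank. So \eqref{E:vertices} still holds.

Let $F_D(G)=\sum_v\min(\delta(v),D)$. To bound $F_{D'}(G')$, charge $D'$ for
each vertex of rank at most $1/D$ and use \eqref{E:load} for the others. Since
$h(r(u))\le H(u)$, Lemma~\ref{L:ranks} gives
\begin{align*}
\E F_{D'}(G')&\le\frac{D'}{D}|V|+\sum_u\delta(u)\Pr(H(u)>1/D)\\
&\le\frac{D'}{D}|V|+F_D(G).
\end{align*}
Let $k=\lceil\sqrt{\log n}\,\rceil$. Starting from $F_1(G_i)=n_i$, apply this
$k$ times with $D'=2^kD$. The last threshold is at least $n$, so
\[
\E m_{i+k}\le(1+k2^k)(3/4)^i n .
\]
As $n\le2m$ and $m_t\le m$, we obtain
$\E m_t\le m\min(1,2^{\BigO(k)}(3/4)^t)$. These terms sum to $\BigO(mk)$.
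\end{IEEEproof}

This argument multiplies the degree threshold by the same factor in each round.
On a regular graph of degree $D$ one expects more, since most vertices move to
about $n/D$ representatives, whose degrees can be about $D^2$. Repeated squaring
would reach $n$ within $\log\log n$ rounds.

The difficulty is that contraction does not preserve regularity. A vertex whose
neighbours are mostly leaves will probably move to a leaf and gain nothing, and
long paths keep supplying vertices of low degree for a logarithmic number of
rounds. We need a form of squaring that holds on average in every graph.

\section{The degree potential}\label{S:new}

\subsection{The basic idea}

For $0\le s\le1$ define
\[
\Phi_s(G)=\sum_{v\in V}\delta(v)^{1-s}.
\]
This is non-increasing in $s$, with $\Phi_1=|V|$ and $\Phi_0=2|E|+|V|$. We shall
show that a round turns a bound on $\Phi_{2s}$ into a bound on $\Phi_s$. A bound
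on the number of vertices is thereby converted, in about $\log\log n$ rounds,
into a bound on the number of edges.

As motivation, view $\Phi_s$ as giving weight $a^{-s}$ to each edge end at a
vertex $u$ of degree $a$. If $u$ moves to a neighbour $w$ of degree $b$, together
with a good share of the other neighbours of $w$, the new degree may be about
$ab$. The weight then becomes
\[
(ab)^{-s}\le\tfrac12\left(a^{-2s}+b^{-2s}\right).
\]
If $b$ is small, $u$ gains little. But $\{u,w\}$ is itself an edge, and its end
at $w$ had the large weight $b^{-2s}$ in $\Phi_{2s}$. Vertices of low degree thus
pay for the delay they cause.

The next lemma relates the potential to the size of the graph.

\begin{lemma}\label{L:convert}
For every graph and $0<s\le1$,
\begin{enumerate}
\item[(a)] $|E|\le|V|^s\,\Phi_s$,
\item[(b)] $|E|\le\frac32\,\Phi_s^{2/(2-s)}$,
\item[(c)] $\Phi_s\le|V|^s(2|E|+|V|)^{1-s}$.
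\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) follows from $\delta(v)\le|V|$, and (c) from H\"older's inequality. For
(b), assume the graph is not empty and put $D=\Phi_s^{1/(2-s)}$. At most
$D^s\Phi_s=D^2$ edges have an endpoint with $\delta(v)\le D$. There are at most
$\Phi_s/D^{1-s}=D$ other vertices, and they span at most $D^2/2$ edges.
\end{IEEEproof}

\subsection{One round}

Put $L=\lceil\log n\rceil$. The main inequality has two forms. One halves the
parameter at a polylogarithmic cost, and the other reduces it by a fifth at a
constant cost.

\begin{lemma}\label{L:main}
Let $G$ have at most $n$ vertices, and let $G'$ result from one round of
Randomised Contraction with either method. Then
\begin{align}
\E\Phi_s(G')&\le(2L+2)L^s\,\Phi_{2s}(G)&&(0<s\le\tfrac12),\label{E:half}\\
\E\Phi_s(G')&\le25\,\Phi_{5s/4}(G)&&(0<s\le\tfrac13).\label{E:const}
\end{align}
\end{lemma}

\begin{IEEEproof}
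We prove both at once, using these parameters:
\[
\begin{array}{lcccc}
&\theta&\sigma&\tau&\alpha\\ \hline
\text{for \eqref{E:half}}&1/2&2s&2s&0\\
\text{for \eqref{E:const}}&2/3&5s/4&3s&1/6
\end{array}
\]
In both cases $\sigma\le\tau\le1$ and
\begin{equation}\label{E:params}
\tau(1-\theta)=s,\qquad\sigma\theta=(1-\alpha)s .
\end{equation}
When $\tau=1$ we read $0^{1-\tau}$ as $0$.

Give each vertex $u$ a type $(i,j)$. Here $i\in\{1,\dots,L\}$ is determined by
$2^{i-1}<\delta(u)\le2^i$, and $j\in\{0,\dots,L\}$ is the least non-negative
integer with $H(u)\le2^{j-i}$. Only $j$ is random. A value $j\ge1$ requires
$H(u)>2^{j-1-i}$, so by Lemma~\ref{L:ranks}(b) it has probability at most
$4\cdot2^{-j}$. The same bound is trivial for $j=0$.

Let $Y_{ij}(w)$ be the sum of $\delta(u)$ over the vertices $u$ of type $(i,j)$
with $r(u)=w$. By \eqref{E:load} and the subadditivity of $x\mapsto x^{1-s}$,
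\begin{equation}\label{E:split}
\Phi_s(G')\le\sum_{j=0}^L\sum_{i,w}Y_{ij}(w)^{1-s}.
\end{equation}
Fix $j$. We estimate the $Y_{ij}(w)$ in two ways.

First we sum over the vertices that choose. Each $u$ contributes to only one
$w$, and $2^{-i\sigma}\le\delta(u)^{-\sigma}$, so
\begin{equation}\label{E:first}
\E\sum_{i,w}2^{-i\sigma}Y_{ij}(w)\le4\cdot2^{-j}\,\Phi_\sigma(G).
\end{equation}

Next we sum over the vertices that are chosen. Let $\delta_i(w)$ be the number
of $u\in N[w]$ with $2^{i-1}<\delta(u)\le2^i$, so that
$\sum_i\delta_i(w)=\delta(w)$. As $G$ is undirected, only members of $N[w]$ can
choose $w$, and so $Y_{ij}(w)\le2^i\delta_i(w)$. Moreover $Y_{ij}(w)=0$ unless
$h(w)\le2^{j-i}$. Lemma~\ref{L:ranks}(a) therefore gives
\[
\E\bigl[Y_{ij}(w)^{1-\tau}\bigr]\le2^{j-i\tau}\delta_i(w)^{1-\tau}.
\]
Let $S=\sum_{i=1}^L2^{-i\alpha}$. By H\"older's inequality,
\[
\sum_i2^{-i\alpha\tau}\delta_i(w)^{1-\tau}\le S^\tau\delta(w)^{1-\tau},
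\]
and hence
\begin{equation}\label{E:second}
\E\sum_{i,w}2^{i(1-\alpha)\tau}Y_{ij}(w)^{1-\tau}\le2^jS^\tau\,\Phi_\tau(G).
\end{equation}

By \eqref{E:params}, every $y\ge0$ satisfies
\[
y^{1-s}=\bigl(2^{-i\sigma}y\bigr)^{\theta}
\bigl(2^{i(1-\alpha)\tau}y^{1-\tau}\bigr)^{1-\theta}.
\]
Apply H\"older's inequality jointly to the expectation and the sum over $i$
and~$w$. With \eqref{E:first}, \eqref{E:second} and $\Phi_\tau\le\Phi_\sigma$,
this yields
\[
\E\sum_{i,w}Y_{ij}(w)^{1-s}\le4^\theta S^s\,2^{-j(2\theta-1)}\,\Phi_\sigma(G).
\]

It remains to sum over $j$ in \eqref{E:split}. With the first set of parameters
$S=L$, and each of the $L+1$ terms is at most $2L^s\Phi_{2s}(G)$. With the second
set, $4^{2/3}<2.52$ and $\sum_j2^{-j/3}<4.85$, while $S<1/(2^{1/6}-1)<8.17$
gives $S^s<2.02$. The product of these three factors is less than $25$.
\end{IEEEproof}

The proof never asks how likely $u$ is to choose a particular neighbour. A weak
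hash function may often leave $u$ with a representative of rank $2^j$ times the
typical one. This costs a factor $2^j$ in \eqref{E:second}, which the factor
$2^{-j}$ in \eqref{E:first} cancels.

\section{Performance analysis}\label{S:performance}

Ranks are drawn afresh in every round, so Lemma~\ref{L:main} can be applied
conditionally on the current graph and iterated.

\subsection{Edges per round}

\begin{theorem}\label{T:rounds}
Run Randomised Contraction with either method on a graph with $n$ vertices. For
every $t\ge1$ and $\epsilon>0$, with probability at least $1-\epsilon$,
\[
m_t\le\frac32\left(\frac{(2L+2)^{t+1}\,n}{\epsilon}\right)^{1+1/(2^{t+1}-1)} .
\]
\end{theorem}

\begin{IEEEproof}
Start from $\Phi_1(G_0)=n$ and use \eqref{E:half} with
$s=\frac12,\frac14,\dots,2^{-t}$. The factors $L^s$ multiply to at most $L$, so
\begin{equation}\label{E:iterate}
\E\Phi_{2^{-t}}(G_t)\le(2L+2)^{t+1}n .
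\end{equation}
Now apply Markov's inequality and Lemma~\ref{L:convert}(b), noting that
$2/(2-2^{-t})=1+1/(2^{t+1}-1)$.
\end{IEEEproof}

\subsection{Total volume}

Over many rounds the logarithmic factors in \eqref{E:iterate} become too
expensive. We therefore switch to \eqref{E:const} after two rounds and let the
decay in the number of vertices pay for its constant.

\begin{theorem}\label{T:volume}
There is an absolute constant $c$ such that the following holds for Randomised
Contraction with either method on any graph with $n$ vertices. Let $2\le D\le n$
and $T=c(1+\log\log_Dn)$. Then
\[
\E m_t\le(3/4)^{t-T}Dn\qquad\text{for all }t\ge T .
\]
Consequently $\E W=\BigO(m(1+\ell))$, and for $0<\epsilon<1$ we have
$W=\BigO(m(1+\ell+\log(1/\epsilon)))$ with probability at least $1-\epsilon$.
\end{theorem}

\begin{IEEEproof}
Let $i,j\ge0$. Applying \eqref{E:iterate} to the two rounds that follow $G_i$,
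and then \eqref{E:vertices}, we get
\[
\E\Phi_{1/4}(G_{i+2})\le(2L+2)^3(3/4)^in .
\]
Next use \eqref{E:const} for $j$ rounds, which brings the parameter down to
$(4/5)^j/4$. By Lemma~\ref{L:convert}(a),
\[
\E m_{i+j+2}\le(2L+2)^3\,25^j\,(3/4)^i\,n^{1+(4/5)^j/4}.
\]

Put $b=\log\log_Dn$ and $j=\lceil4b\rceil$. Since $(4/5)^4<1/2$, we have
$n^{(4/5)^j}\le n^{2^{-b}}=D$. Also $2L+2\le6\log n=6\cdot2^b\log D$, and
$D^{1/4}\log^3D=\BigO(D)$. Therefore
\[
\E m_{i+j+2}\le2^{\BigO(1+b)}(3/4)^iDn\qquad\text{for all }i\ge0 .
\]
As $j+2\le4b+3$, this is the first claim for a large enough $c$.

Now take $D=d+1$, so that $b=\ell$ and $Dn\le4m$. The rounds before any integer
$T'\ge T$ contribute at most $T'm$ to $W$. The later ones contribute at most
$16(3/4)^{T'-T}m$ in expectation. Taking $T'=\lceil T\rceil$ bounds $\E W$.
Taking $T'=\lceil T+\log_{4/3}(16/\epsilon)\rceil$, Markov's inequality shows
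that the later rounds contribute more than $m$ with probability at
most~$\epsilon$.
\end{IEEEproof}

With $D=2$, the theorem says that the edges obey the geometric bound
\eqref{E:vertices} for the vertices after a delay of $\BigO(\log\log n)$ rounds.
With $D=n^{1/k}$, where $2\le k\le\log n$, it says that $\BigO(\log k)$ rounds
leave at most $n^{1+1/k}$ edges in expectation. This bounds, for every input,
how long it takes until the rest of the computation can be handed to one machine
of that capacity, as is done in~\cite{LMW}.

\subsection{Additional merging}

Identifying vertices cannot increase the number of edges. By \eqref{E:load} and
subadditivity, it cannot increase any $\Phi_s$ either. Theorems \ref{T:rounds},
\ref{T:volume} and~\ref{T:sharp} therefore remain true if each round is followed
by arbitrary further identifications, made without knowledge of later ranks.

This covers TreeContraction~\cite{LMW}. That algorithm draws random reals, joins
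each vertex to its lowest-ranked neighbour other than itself, and contracts the
components of the graph so formed. If Randomised Contraction with the same ranks
has $r(u)=w$, then either $u=w$ or $u$ is joined to $w$. Each set $r^{-1}(w)$
thus lies within one component, and TreeContraction has expected volume
$\BigO(m(1+\ell))$.

\section{Lower bounds}\label{S:lower}

We show by counting that a random graph keeps most of its edges under every
partition into small classes. Steps of bounded radius need many rounds to make
the classes large.

\begin{lemma}\label{L:partition}
Let $n$ be even, let $d$ be an integer with $3\le d<n$, and let $m=dn/2$. There
is a graph on $n$ vertices, with all degrees between $1$ and $d$, that has the
following property. For every integer $z\ge1$ and every partition of its
vertices into classes of size at most $z$, more than $(1-\eta(z))m-n$ pairs of
distinct classes are joined by an edge, where
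\[
\eta(z)=\frac{3+\ln(d+1)+2\ln z}{1+\ln n}.
\]
\end{lemma}

\begin{IEEEproof}
Split the vertices into two halves of size $k=n/2$. Take the union of $d$
independent, uniformly random perfect matchings between the halves, keeping one
copy of any repeated edge.

Fix $z$, and write $\eta=\eta(z)$ and $Q=\lfloor(1-\eta)m-n\rfloor$. There is
nothing to prove if $Q<0$, which includes all $z>n$. Otherwise call a
\emph{pattern} a partition into classes of size at most $z$, together with a set
of at most $Q$ pairs of classes. A pair of vertices is \emph{allowed} if it lies
within a class or joins one of these pairs of classes. If the property fails for
$z$, then some pattern allows every edge.

There are at most $n^n=(en)^ne^{-2k}$ partitions. For $Q\ge1$, since
$Q\le n^2/2$, the number of ways to choose the pairs of classes is at most
\[
\left(\frac{en^2}{2Q}\right)^Q=(en)^Q(k/Q)^Q\le(en)^Qe^k .
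\]
The last bound also holds for $Q=0$. So there are at most $(en)^{n+Q}e^{-k}$
patterns.

A pattern allows at most $kz+Qz^2\le(d+1)kz^2$ pairs between the halves. The
number of perfect matchings made of allowed pairs is at most the product, over
the vertices of the first half, of their numbers of allowed partners. By the
inequality of arithmetic and geometric means this is at most $((d+1)z^2)^k$.
Since $k!\ge(k/e)^k$ and $(en)^\eta=e^3(d+1)z^2$, one random matching is allowed
with probability at most
\[
\left(\frac{e(d+1)z^2}{k}\right)^k\le(en)^{-(1-\eta)k}.
\]
All $d$ matchings are allowed with probability at most
$(en)^{-(1-\eta)m}\le(en)^{-(n+Q)}$.

The property thus fails for $z$ with probability at most $e^{-k}$. Summing over
$z\le n$ gives at most $2ke^{-k}<1$.
\end{IEEEproof}

\begin{theorem}\label{T:lower}
Let $n$, $d$ and $m$ be as in Lemma~\ref{L:partition}. There is a graph with $n$
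vertices and at most $m$ edges on which, for every integer $\rho\ge1$, every
sequence of contraction steps of radius $\rho$ has
\[
W\ge\frac{(m-n)\,\ell}{\log(\rho+1)}-6m .
\]
Moreover, for each fixed $t\ge1$ and all large even $n$, there is a graph with
$n$ vertices on which any $t$ steps of radius~$1$ leave
$\Omega(n^{1+1/(2^{t+1}-1)}/\log n)$ edges.
\end{theorem}

\begin{IEEEproof}
Take the graph of Lemma~\ref{L:partition}. Let $\Delta_t$ be the largest size of
a closed neighbourhood in $G_t$. In the next step at most $\Delta_t^\rho$
vertices are mapped to any one vertex, so $\Delta_{t+1}\le\Delta_t^{\rho+1}$
by~\eqref{E:load}. Hence $\Delta_t\le(d+1)^{(\rho+1)^t}$.

The first $t$ steps partition the input vertices according to which have been
merged, with each dropped vertex remaining a class. The classes have size at
most
\[
z_t=\prod_{i<t}(d+1)^{\rho(\rho+1)^i}=(d+1)^{(\rho+1)^t-1}.
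\]
The edges of $G_t$ correspond to the pairs of classes joined by an input edge.
So $m_t>(1-\eta_t)m-n$, where
\[
\eta_t=\eta(z_t)=\frac{3+(2(\rho+1)^t-1)\ln(d+1)}{1+\ln n}.
\]

Let $T=\lfloor\ell/\log(\rho+1)\rfloor$. Then $(\rho+1)^T\ln(d+1)\le\ln n$ and
$T\le1+\ln n$, so $\sum_{t<T}\eta_t\le5$. This gives $W\ge(m-n)T-5m$, and the
first claim follows.

For the second claim let $\rho=1$ and
$d+1=\lfloor(n/e^3)^{1/(2^{t+1}-1)}\rfloor$. Then $1-\eta_t\ge1/(1+\ln n)$, so
$m_t>m/(1+\ln n)-n$.
\end{IEEEproof}

For $d\ge3$ we have $m-n\ge m/3$, and any graph with $m$ edges has $W\ge m$. The
worst-case expected volume of Randomised Contraction is therefore
$\Theta(m(1+\ell))$ in this range. The case $\rho=2$ shows that the linear
communication observed for LocalContraction cannot hold on all graphs.

Lemma~\ref{L:partition} also shows why the large merges produced by a common
ranking matter. If an algorithm merges only a bounded number of vertices into
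one in each round, its classes have size $2^{\BigO(t)}$ after $t$ rounds. For
constant $d\ge3$ its worst-case volume is then $\Omega(m\log n)$.

\section{Conclusions}

Randomised Contraction was designed to remove vertices quickly. We have shown
that, in the worst case, it also removes edges essentially as fast as any
algorithm using steps of radius one. It needs no tuning for this, and only two
random field elements per round. The bounds are asymptotic. We have not
optimised their constants, and they are not meant as predictions for particular
datasets.

Two questions remain. We do not know whether the finite fields method attains
the leading term $m\ell$ proved below for random reals. For LocalContraction on
graphs of constant average degree at least~$3$, our bounds on the worst-case
volume range from $\Omega(m\log\log n)$ to $\BigO(m\sqrt{\log n})$.

\appendix[The leading term under full randomisation]

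The constant in \eqref{E:const} costs a constant factor in
Theorem~\ref{T:volume}. With random reals each vertex chooses uniformly from its
closed neighbourhood. We use this to halve the parameter at a cost so close to
$1$ that the product over all rounds converges.

\begin{lemma}\label{L:sharp}
Let $G'$ result from $G=\langle V,E\rangle$ by one round with the random reals
method. Then $\E\Phi_{2/3}(G')\le3|V|$, and
\[
\E\Phi_s(G')\le(1+8\sqrt s)\,\Phi_{2s}(G)\qquad(0<s\le\tfrac13).
\]
\end{lemma}

\begin{IEEEproof}
Take $s=2/3$ and $\sigma=1$ for the first claim, and $\sigma=2s$ for the second.
Define $\lambda(w)>0$ by
\[
\lambda(w)^{-s}=\tfrac12\bigl(\delta(w)^{-\sigma}+h(w)^\sigma\bigr).
\]
The weighted inequality of arithmetic and geometric means gives
$y^{1-s}\le s\lambda^{1-s}+\lambda^{-s}y$ for $y\ge0$ and $\lambda>0$. Applying
this to each $Y(w)$ in \eqref{E:load},
\begin{equation}\label{E:tangent}
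\Phi_s(G')\le s\sum_w\lambda(w)^{1-s}+\sum_u\delta(u)\lambda(r(u))^{-s}.
\end{equation}

Consider the second sum. As $r(u)$ is uniform in $N[u]$,
\[
\E\sum_u\delta(u)\delta(r(u))^{-\sigma}
=\sum_u\sum_{w\in N[u]}\delta(w)^{-\sigma}=\Phi_\sigma(G).
\]
Also $h(r(u))=H(u)$ has mean $1/(\delta(u)+1)$, so
$\E[H(u)^\sigma]\le\delta(u)^{-\sigma}$ by Jensen's inequality. The second sum
therefore has expectation at most $\Phi_\sigma(G)$.

For $s=2/3$ we have $\lambda(w)^{1/3}\le(2/h(w))^{1/2}$, which has mean
$2\sqrt2$. So \eqref{E:tangent} has expectation at most
$(\frac43\sqrt2+1)|V|\le3|V|$.

For $s\le1/3$, write $\delta=\delta(w)$ and substitute $h(w)=e^{y/s}/\delta$.
Then $\lambda(w)^{-s}=\delta^{-2s}e^y\cosh y$. Extending the range of
integration to all real $y$,
\[
s\E\bigl[\lambda(w)^{1-s}\bigr]
\le\delta^{1-2s}\int_{-\infty}^\infty e^y(\cosh y)^{1-1/s}\,dy .
\]
By symmetry we may replace $e^y$ by $\cosh y$. Put $k=1/s-2$, so that
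$k\ge1/(3s)\ge1$. Since $(\cosh y)^k\ge(1+y^2/2)^k\ge1+ky^2/2$, the integral is
at most
\[
\int_{-\infty}^\infty\frac{dy}{1+ky^2/2}=\pi\sqrt{2/k}\le\pi\sqrt{6s}<8\sqrt s .
\]
Summing over $w$ proves the second claim.
\end{IEEEproof}

\begin{theorem}\label{T:sharp}
With the random reals method, on every graph,
\[
\E W\le m\ell+\BigO(m).
\]
Moreover $\E m_t=\BigO(n^{1+(4/3)2^{-t}})$ uniformly for $t\ge1$. In particular,
$\lceil\log\log n\rceil$ rounds leave $\BigO(n)$ edges in expectation.
\end{theorem}

\begin{IEEEproof}
The product $C=\prod_{k\ge0}(1+8\sqrt{2^{-k}/3})$ is finite. Starting at $G_i$,
apply Lemma~\ref{L:sharp} for $j$ rounds with $s=\frac13,\frac16,\dots$, and then
Lemma~\ref{L:convert}(a). For all $i,j\ge0$ this gives
\begin{equation}\label{E:sharp}
\E m_{i+j}\le C\,n^{(2/3)2^{-j}}\,\E\Phi_{2/3}(G_i).
\end{equation}
The bound on $\E m_t$ is the case $i=1$, $j=t-1$, because
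$\E\Phi_{2/3}(G_1)\le3n$.

For the volume take $j=\lceil\ell\rceil$, so that $n^{2^{-j}}\le d+1$. By
Lemma~\ref{L:convert}(c), Jensen's inequality and \eqref{E:vertices},
\[
\E\Phi_{2/3}(G_i)\le(3/4)^{2i/3}(d+1)^{1/3}n .
\]
As $(d+1)n\le4m$, inequality \eqref{E:sharp} becomes
$\E m_{i+j}\le4C(3/4)^{2i/3}m$. These terms sum to $\BigO(m)$, and the first $j$
rounds contribute at most $(\ell+1)m$.
\end{IEEEproof}

For radius one, Theorems \ref{T:lower} and~\ref{T:sharp} differ by
$n\ell+\BigO(m)$. This is $\BigO(m)$ whenever $d\ge\log\log n$.

\end{document}
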